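\documentclass{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Leb}{\mathcal{L}}

\begin{document}

\title{No-collision Maps Approximate Every Transportation Plan Between Densities in Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No-collision maps approximate every transportation plan}
\institute{}
\maketitle

\begin{abstract}
A transportation map has the \textit{no-collision} property if particles that move simultaneously and at constant velocity from their sources to their targets never meet. The standard examples are monotone in some sense, and on the line monotonicity is necessary. We prove that the picture is entirely different for absolutely continuous measures on $\R^d$, $d\geq 2$. A generic transportation plan, in the sense of Baire, is induced by a Borel map that has no collisions outside a null set of particles, and every transportation map is a uniform limit of such maps with the same marginals. Consequently, forbidding collisions does not change the optimal value for any bounded continuous cost. For barycenters of $m$ absolutely continuous measures, the analogous genericity holds if and only if $m\leq d$. We also treat finite swarms in the unit cube whose sources are $s$-separated. For an arbitrary assignment of targets, we move the endpoints by at most $\epsilon$ so that the agents stay at distance of order $\epsilon s$ throughout the flight. This order is optimal. It is attained for $\epsilon\geq s$ in even dimensions and for $\epsilon\geq s^{1-1/d}$ in odd dimensions $d\geq 3$.
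\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu\in\mathcal{P}(\R^d)$, a \textit{transportation plan} is a measure on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. The set $\Pi(\mu,\nu)$ of all plans is compact and metrizable in the weak topology. A Borel map $T$ with $T\sharp\mu=\nu$ induces the plan $(\mathrm{Id},T)\sharp\mu$. It also prescribes a motion, in which the particle that starts at $x$ is located at $(1-\lambda)x+\lambda T(x)$ at time $\lambda$. Following Nurbekyan, Iannantuono and Oberman \cite{NIO}, we call $T$ a \textit{no-collision map} if
\begin{equation}\label{eq:nc}
(1-\lambda)x+\lambda T(x)\neq(1-\lambda)x'+\lambda T(x'),\quad \forall x\neq x'\in\Omega,~\forall\lambda\in(0,1),
\end{equation}
where $\Omega$ is a Borel set with $\mu(\Omega)=1$. As in the existence theorem of \cite{NIO}, one null set of particles is discarded at the outset. After that, no pair of particles and no time is exceptional.

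Optimal maps for the quadratic cost satisfy \eqref{eq:nc}, see \cite{villani}, and this is the basis of a standard method in swarm control \cite{capt}. It is shown in \cite{NIO} that \eqref{eq:nc} is equivalent to a half-space-preserving property, and that recursive bisection of the two measures by parallel hyperplanes produces no-collision maps whose costs are often close to optimal in experiments. Maps built from such partitions have since been used in manifold learning \cite{NN}, computer graphics \cite{bspot}, and flow matching \cite{lin}.

All of these maps preserve some order, and they leave little control over which particle goes where. In many tasks, however, the correspondence matters. Agents may be of different types, the cost may be concave, or a pairing may be prescribed in advance. This leads to the question that we answer here: \textit{which transportation plans can be carried out without collisions, up to an arbitrarily small error?}

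For $d=1$, the answer is the monotone plan and no other. In higher dimensions, finitely many trajectories can always be separated by a small perturbation, but this says nothing about densities. Two beams of positive width that cross each other still cross after a small smooth perturbation. For example, suppose that the particles in a ball of $\R^3$ have to move approximately to their antipodes. Then all of them must pass through a tiny neighborhood of the center at the same moment, from all directions.

Nevertheless, for $d\geq2$ and absolutely continuous $\mu,\nu$, the answer is \textit{every plan}. In Theorem \ref{thm:main}, we prove that the plans induced by injective no-collision maps form a residual subset of $\Pi(\mu,\nu)$, even if \eqref{eq:nc} is required for all $\lambda\in\R$. In Theorem \ref{thm:uniform}, we prove that every transportation map is within an arbitrarily small $L^\infty$ distance of a no-collision map with exactly the same marginals. It follows that
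\begin{equation}\label{eq:cost}
\inf_{\substack{T\sharp\mu=\nu\\ T~\mathrm{no\mbox{-}collision}}}\int c(x,T(x))\,d\mu(x)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi
\end{equation}
for every continuous cost with an integrable bound: Proposition \ref{prp:cost}. Without the constraint \eqref{eq:nc}, this is the known equality of the Monge and Kantorovich values \cite{pratelli}. Applying \eqref{eq:cost} to $-c$, we see that no-collision maps also come arbitrarily close to the largest possible cost. Thus, the half-space-preserving property alone cannot account for the good costs observed in \cite{NIO}.

The maps of \cite{NIO} are also used to form barycenters of several shapes. For this reason, we work with $m\geq2$ absolutely continuous marginals and ask that all weighted averages of matched points be injective. Theorem \ref{thm:main} gives a sharp dichotomy: such plans are residual when $m\leq d$, and nowhere dense when $m>d$. The rigidity on the line is the first instance of the second alternative.

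Our maps are only Borel measurable, and they are obtained by a category argument. Some roughness is unavoidable. In Proposition \ref{prp:rough}, we show that for a bounded source density the a.e. differentiable no-collision maps are nowhere dense.

For finitely many agents of positive size, the question is quantitative, and our answer is an explicit algorithm. Suppose that $n$ agents start at mutual distances of order $n^{-1/d}$ in the unit cube, that their targets are arbitrary, and that we may move the endpoints by $\epsilon$. Placing the agents one at a time, so that each avoids its predecessors, guarantees a clearance of order $\epsilon n^{-1/(d-1)}$. In Theorem \ref{thm:round} and Corollary \ref{cor:sharp}, we obtain the optimal order $\epsilon n^{-1/d}$ with $O(n\log n)$ operations, provided that $\epsilon$ is above an explicit negative power of $n$. In the plane, this improves $\epsilon/n$ to $\epsilon/\sqrt n$. Moreover, every plan with a bounded density on the unit cube is a limit of collision-free flights of balls whose total volume stays bounded below: Corollary \ref{cor:limit}.

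The closest earlier results that we know of are the following. Bianchini and Daneri \cite{BD} proved that generic initial data for the pressureless Euler system in dimension $d\geq2$ generate a flow along disjoint straight lines. There, the spatial distribution is perturbed together with the velocity, and density is obtained from finite particle systems. This route is closed once an absolutely continuous marginal is fixed. Larman \cite{larman} constructed disjoint segments in $\R^3$ whose endpoints have positive volume, and a stronger example due to Alberti, Kirchheim and Preiss appears in \cite{AKP}. These examples show that disjoint lines can compress a set of positive measure into a null set, but they do not prescribe two marginals or a plan. In the theory of rectified flows \cite{liu}, it is known that couplings with straight paths need not be optimal; see \cite{HCD} for several examples. To our knowledge, the density of no-collision maps in $\Pi(\mu,\nu)$ has not been established before.

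Our proof separates two groups of particles by treating them differently. We let the first group move by countably many translations. In a frame that moves with one of these translations, the corresponding particles are at rest, so it suffices that the second group sweeps out a null set. Hence, we need a Nikodym-type theorem \cite{davies,falconer} for segments \textit{both} of whose endpoints have prescribed densities. This is Theorem \ref{thm:thin}. It rests on a damped version of the digit constructions of Besicovitch sets by Sawyer \cite{sawyer} and Keich \cite{keich}, and on a random averaging that restores the marginals. Baire's theorem then handles all pairs of groups at once. Its use for Besicovitch sets goes back to K\"orner \cite{korner}.

For finite swarms, we round the endpoints to a lattice of $2\times2$ matrices whose nonzero elements have determinants bounded away from zero. Such lattices come from quaternion algebras and are well known in space-time coding \cite{golden}. Uniformly separated families of nonparallel trajectories have been studied as cylinder packings \cite{kuperberg,IL} and as non-colliding billiards \cite{BSW}. We claim no novelty for the lattice or for the existence of such families. Our contribution in this part is the approximation of an arbitrary assignment with the optimal clearance.

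In Section \ref{sec:plans}, we introduce collision-free plans, prove Theorem \ref{thm:thin}, and state our main results, Theorems \ref{thm:main} and \ref{thm:uniform}. Section \ref{sec:further} contains their consequences and limitations. Section \ref{sec:swarms} is devoted to finite swarms. The Appendix contains the proofs of Theorems \ref{thm:main} and \ref{thm:uniform}.

\section{Collision-free transportation plans}\label{sec:plans}

Let $m\geq2$, and write points of $\R^{md}$ as $x=(x_1,\dots,x_m)$ with $x_j\in\R^d$. For finite measures $\mu_1,\dots,\mu_m$ on $\R^d$ of equal mass, we denote by $\Pi(\mu_1,\dots,\mu_m)$ the set of measures on $\R^{md}$ with these marginals. In the weak topology, it is compact and metrizable. A subset is \textit{residual} if it contains a dense $G_\delta$ set. By Baire's theorem, countable intersections of residual sets are residual. We write $\rho_j$ for the $j$-th marginal of a measure $\rho$, $\|\cdot\|$ for the total variation norm, and $\Leb^d$ for the Lebesgue measure.

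Let $V$ be the set of standard basis vectors of $\R^m$, and put
\begin{equation*}
H=\Big\{\lambda\in\R^m:\sum_{j}\lambda_j=1\Big\},\quad H_*=H\setminus V,\quad b_\lambda(x)=\sum_{j}\lambda_jx_j.
\end{equation*}
For $L\subset H$ and $S\subset\R^{md}$, we write $b(L,S)=\{b_\lambda(x):\lambda\in L,~x\in S\}$. We fix compact sets $L_1\subset L_2\subset\cdots$ whose union is $H_*$.

\begin{definition}
A plan is \textit{collision-free} if it is concentrated on a Borel set $G$ such that $b_\lambda$ is injective on $G$ for every $\lambda\in H$. A plan is \textit{thin} if it is concentrated on a Borel set $S$ such that $b(H_*,S)$ is Lebesgue null.
\end{definition}

By inner regularity, we may take $G$ to be $\sigma$-compact. For $m=2$, the weights $\lambda\in V$ then show that $G$ is the graph of an injective Borel map on a $\sigma$-compact set $\Omega$ of full measure. This map satisfies \eqref{eq:nc} for all real times. Thinness means that there is a single null set that contains almost all particles at all times other than $0$ and $1$.

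A \textit{cell of level $r$} is a product of $m$ half-open dyadic cubes of $\R^d$ with side $2^{-r}$. We will repeatedly use three simple facts.
\begin{itemize}
\item[(C1)] A measure with absolutely continuous marginals does not charge the boundary of a cell.
\item[(C2)] If $c$ is a cell, then any measure with the same marginals as $\pi|_c$ is concentrated on $c$.
\item[(C3)] If $\pi_r(c)=\pi(c)$ for all cells $c$ of level $r$, then $\pi_r\to\pi$ weakly as $r\to\infty$.
\end{itemize}

We begin with a random affine function whose values are spread out near finitely many points and are highly concentrated on a given compact set.

\begin{lemma}\label{lma:affine}
Suppose that $k\geq1$, $P\subset\R^k$ is finite, and $M\subset\R^k\setminus P$ is compact. There exist $\tau_0,C>0$ with the following property. For every $\eta>0$, there is a compact set $F$ of affine functions on $\R^k$ and a random element $f$ of $F$ such that

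\noindent1. if $\mathrm{dist}(z,P)\leq\tau_0$, then $|g(z)|\leq C$ for all $g\in F$, and $f(z)$ has a density bounded by $C$,

\noindent2. if $z\in M$, then $\Leb^1(\{g(z):g\in F\})\leq\eta$.
\end{lemma}
\begin{proof}
For each $z\in M$, there is a unit vector $v$ such that $v\cdot z\neq v\cdot p$ for all $p\in P$. By compactness, we can cover $M$ by slabs $\{|v_i\cdot z-t_i|<a_i\}$, $1\leq i\leq R$, where $|v_i|=1$ and $|v_i\cdot p-t_i|\geq4a_i$ for all $p\in P$. Put $\tau_0=\min_ia_i$ and $P_0=\{z:\mathrm{dist}(z,P)\leq\tau_0\}$.

Let $K$ be a large integer and $N=3RK$. We sweep each slab by $3K$ hyperplanes. For $n=3K(i-1)+l$, where $1\leq l\leq3K$, set
\begin{equation*}
\ell_n(z)=v_i\cdot z-\Big(t_i-a_i+\frac{la_i}{K}\Big).
\end{equation*}
Then $|\ell_n|\geq\tau_0$ on $P_0$. Furthermore, $|\ell_n|\leq D$ on $P_0\cup M$, where $D\geq\max_ia_i$ does not depend on $K$. For $n<N$, let
\begin{equation*}
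\theta_n=\max\Big\{1,\sup_{P_0}\frac{|\ell_{n+1}|}{|\ell_n|}\Big\}.
\end{equation*}
We have $\theta_n\leq1+D/(K\tau_0)$ if $n$ and $n+1$ belong to the same sweep, and $\theta_n\leq D/\tau_0$ otherwise. Therefore,
\begin{equation*}
\prod_{n<N}\theta_n\leq\Theta:=(D/\tau_0)^Re^{3RD/\tau_0},
\end{equation*}
and $\Theta$ does not depend on $K$. Define $\alpha_1=1/2$ and $\alpha_{n+1}=\alpha_n/(2\theta_n)$, so that $2^{-n}/\Theta\leq\alpha_n\leq2^{-n}$. Let $F$ consist of the functions
\begin{equation}\label{eq:f}
\sum_{n=1}^N\omega_n\alpha_n\ell_n+2^{-N}u,\quad\omega\in\{0,1\}^N,~u\in[0,1],
\end{equation}
and let $f$ correspond to independent, uniformly distributed $\omega$ and $u$.

\noindent1. Fix $z\in P_0$. Clearly, $|g(z)|\leq D+1$ for $g\in F$. The numbers $w_n=\alpha_n|\ell_n(z)|$ satisfy $w_{n+1}\leq w_n-w_{n+1}$. Hence, if $\omega$ and $\omega'$ first differ at the index $n$, the corresponding sums in \eqref{eq:f} differ at $z$ by at least
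\begin{equation*}
w_n-\sum_{h>n}w_h\geq w_N\geq\frac{\tau_0}{\Theta}2^{-N}.
\end{equation*}
The density of $f(z)$ at $y$ is the number of $\omega$ for which the sum lies in $[y-2^{-N},y]$. This number is at most $1+\Theta/\tau_0$.

\noindent2. Suppose that $z\in M$ lies in the $i$-th slab. There is $n=3K(i-1)+l$ with $1\leq l\leq2K$ such that $|\ell_n(z)|\leq a_i/K$. The next $K$ indices belong to the same sweep. In particular, $N-n\geq K$, and
\begin{equation*}
|\ell_{n+h}(z)|\leq\frac{D(h+1)}{K},\quad0\leq h\leq N-n,
\end{equation*}
where for $h>K$ we only use $|\ell_{n+h}(z)|\leq D$. Thus, once $\omega_1,\dots,\omega_{n-1}$ are fixed, the value of \eqref{eq:f} at $z$ ranges in an interval of length at most
\begin{equation*}
\sum_{h\geq0}2^{-n-h}\frac{D(h+1)}{K}+2^{-N}=\frac{4D}{K}2^{-n}+2^{-N}.
\end{equation*}
There are $2^{n-1}$ such intervals. Their total length is at most $2D/K+2^{-K}$, which is less than $\eta$ for large $K$. \qed
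\end{proof}

It is essential that $C$ does not depend on $\eta$. This allows us to reproduce given marginals with a number of copies of the construction that is chosen before $\eta$.

\begin{theorem}\label{thm:thin}
Suppose that $2\leq m\leq d$, and $\mu_1,\dots,\mu_m$ are finite absolutely continuous measures on $\R^d$ of equal positive mass. Then thin plans are residual in $\Pi(\mu_1,\dots,\mu_m)$.
\end{theorem}
\begin{proof}
We may assume that the common mass is $1$. In the first two steps, $L\subset H_*$ is a fixed compact set.

\smallskip
\noindent\textit{Step 1.} We claim that every affinely independent $p=(p_1,\dots,p_m)$ has a neighborhood $U\subset\R^{md}$ with the following property. For every absolutely continuous $\rho\in\mathcal{P}(\R^{md})$ concentrated on $U$ and every $\epsilon>0$, there is $\tilde\rho\in\mathcal{P}(\R^{md})$, with absolutely continuous marginals and concentrated on a compact set $S$, such that
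\begin{equation}\label{eq:local}
\|\tilde\rho_j-\rho_j\|\leq\epsilon,~1\leq j\leq m,\qquad\Leb^d(b(L,S))\leq\epsilon.
\end{equation}

Since $m\leq d$, after a rigid motion all $p_j$ lie in $\R^{d-1}\times\{0\}$, which we identify with $\R^{d-1}$. Choose affine functions $\beta_j$ on $\R^d$ with $\beta_j(p_i)=\delta_{ij}$. For $x\in\R^{md}$, define an affine map of $\R^d$ by
\begin{equation*}
g_x(z)=z+\sum_j\beta_j(z)(x_j-p_j).
\end{equation*}
Then $g_x(p_j)=x_j$ and $g_p=\mathrm{Id}$. Let $U$ be a ball around $p$ on which $1/2\leq\det\nabla g_x\leq2$.

Fix $\rho$ and $\epsilon$. For $\xi\in\R^{md}$, put
\begin{equation*}
\Psi(x,\xi)=(g_x(\xi_1),\dots,g_x(\xi_m)).
\end{equation*}
The map $\Psi(\cdot,\xi)$ is affine and tends to the identity as $\xi\to p$. Approximating the density of $\rho$ in $L^1$ by continuous functions with compact support, we get
\begin{equation}\label{eq:L1}
\|\Psi(\cdot,\xi)\sharp\rho-\rho\|\to0\quad\mbox{as}~\xi\to p.
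\end{equation}
By affine independence, the compact set $b(L,\{p\})\subset\R^{d-1}$ contains none of the points $p_j$. Let $M$ be a compact neighborhood of it in $\R^{d-1}$ with the same property, and let $\tau_0,C$ be given by Lemma \ref{lma:affine} for $P=\{p_1,\dots,p_m\}$. Choose $\tau\leq\tau_0$ so small that
\begin{itemize}
\item[(a)] $\sum_j\lambda_jz_j\in M$ whenever $\lambda\in L$, $z_j\in\R^{d-1}$, and $|z_j-p_j|\leq\tau$ for all $j$,
\item[(b)] the norm in \eqref{eq:L1} is at most $\epsilon/2$ whenever $|\xi_j-p_j|\leq2\tau$ for all $j$.
\end{itemize}

Let $f$ and $F$ correspond to a number $\eta$ that will be chosen last. Take $z_1,\dots,z_m$ independent of each other and of $f$, with $z_j$ uniform in the ball of $\R^{d-1}$ with center $p_j$ and radius $\tau$. Let $\gamma$ be the law of $\xi$, where
\begin{equation*}
\xi_j=\Big(z_j,\frac{\tau}{C}f(z_j)\Big)\in\R^d,
\end{equation*}
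and let $\Gamma$ be the compact set of all possible values of $\xi$. By item 1 of the lemma, $|\xi_j-p_j|\leq2\tau$ on $\Gamma$, and the marginals of $\gamma$ have densities bounded by a constant $C_1$ that does not depend on $\eta$. Since $f$ is affine, $b_\lambda(\xi)=(z,\tau f(z)/C)$ with $z=\sum_j\lambda_jz_j$. Therefore, (a), item 2 of the lemma, and Fubini's theorem yield
\begin{equation}\label{eq:Gamma}
\Leb^d(b(L,\Gamma))\leq\frac{\tau}{C}\Leb^{d-1}(M)\,\eta.
\end{equation}

For $x\in U$, let $\gamma^x=\Psi(x,\cdot)\sharp\gamma$. The marginals of $\gamma^x$ have densities bounded by $2C_1$, and they are supported in a ball $W\subset\R^d$ that depends on neither $x$ nor $\eta$. By (b), the average
\begin{equation*}
\bar\rho=\int\gamma^x\,d\rho(x)=\int\Psi(\cdot,\xi)\sharp\rho\,d\gamma(\xi)
\end{equation*}
satisfies $\|\bar\rho-\rho\|\leq\epsilon/2$. Now draw $x^1,\dots,x^J$ independently from $\rho$, and set $\tilde\rho=\frac1J\sum_i\gamma^{x^i}$. At each point of $W$, the density of $\tilde\rho_j$ is an average of $J$ independent variables with values in $[0,2C_1]$. Hence,
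\begin{equation*}
\mathbb{E}\sum_j\|\tilde\rho_j-\bar\rho_j\|\leq\frac{2mC_1\Leb^d(W)}{\sqrt J}.
\end{equation*}
We fix $J$, independently of $\eta$, so that the right-hand side is at most $\epsilon/2$. Then, for every $\eta$, some sample satisfies the first inequality in \eqref{eq:local}. The measure $\tilde\rho$ is concentrated on $S=\bigcup_i\Psi(x^i,\Gamma)$. Since $b_\lambda(\Psi(x,\xi))=g_x(b_\lambda(\xi))$, we have
\begin{equation*}
\Leb^d(b(L,S))\leq2J\,\Leb^d(b(L,\Gamma)).
\end{equation*}
By \eqref{eq:Gamma}, this is at most $\epsilon$ if $\eta$ is small. The claim follows.

\smallskip
\noindent\textit{Step 2.} We show that for every $\epsilon>0$ there are $\sigma\in\Pi(\mu_1,\dots,\mu_m)$ and a compact set $S$ such that
\begin{equation}\label{eq:exact}
\sigma(S)\geq1-(m+1)\epsilon,\qquad\Leb^d(b(L,S))\leq\epsilon.
\end{equation}
The product $\mu_1\otimes\cdots\otimes\mu_m$ is absolutely continuous, so it gives mass at least $1-\epsilon$ to a compact set of affinely independent tuples. Its restriction to this set is a finite sum $\sum_{i=1}^Ia_i\rho^i$, where each $\rho^i$ is an absolutely continuous probability measure on one of the neighborhoods from Step 1. Apply Step 1 to each $\rho^i$ with $\epsilon/I$ in place of $\epsilon$. Let $\tilde\sigma=\sum_ia_i\tilde\rho^i$, and let $S$ be the union of the resulting compact sets. Then the second inequality in \eqref{eq:exact} holds.

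Let $\varphi_j$ and $\tilde\varphi_j$ be the densities of $\mu_j$ and $\tilde\sigma_j$. Since $\sum_ia_i\rho^i_j\leq\mu_j$, we have $\int(\tilde\varphi_j-\varphi_j)_+\leq\epsilon$. Put $\chi_j=\min\{1,\varphi_j/\tilde\varphi_j\}$, with $\chi_j=1$ where $\tilde\varphi_j=0$, and
\begin{equation*}
\sigma'=\chi_1(x_1)\cdots\chi_m(x_m)\,\tilde\sigma.
\end{equation*}
Then $\sigma'_j\leq\mu_j$. Because $1-\prod_j\chi_j\leq\sum_j(1-\chi_j)$, the mass of $\sigma'$ is at least $1-\epsilon-m\epsilon$. We obtain $\sigma$ by adding to $\sigma'$ any plan with marginals $\mu_j-\sigma'_j$.

\smallskip
\noindent\textit{Step 3.} Let $\mathcal{V}_k$ be the set of plans $\pi$ for which there is a bounded open set $O$ with
\begin{equation*}
\pi(O)>1-2^{-k},\qquad\Leb^d(b(L_k,\overline O))<2^{-k}.
\end{equation*}
This set is open, because $\pi\mapsto\pi(O)$ is lower semicontinuous.

To see that it is dense, fix $\pi$ and $r$. Choose finitely many cells of level $r$, each of positive mass, that carry all but $2^{-k-1}$ of the mass. For each of these cells $c$, replace $\pi|_c$ by the plan that Step 2 provides for the marginals of $\pi|_c$, with $L=L_k$ and a sufficiently small $\epsilon$. We obtain a plan $\pi_r$ and a compact set $S$ such that $\pi_r(S)>1-2^{-k}$ and $\Leb^d(b(L_k,S))<2^{-k}$. Since $b(L_k,S)$ is compact, a small neighborhood $O$ of $S$ shows that $\pi_r\in\mathcal{V}_k$. By (C2) and (C3), $\pi_r\to\pi$.

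Finally, suppose that $\pi\in\bigcap_k\mathcal{V}_k$, with corresponding sets $O_k$. By the Borel--Cantelli lemma, $\pi$ is concentrated on $\bigcup_kS_k$, where $S_k=\bigcap_{i\geq k}O_i$. Each set $b(L_l,S_k)$ is contained in $b(L_i,\overline{O_i})$ for all large $i$, and so it is null. Thus, $\pi$ is thin. \qed
\end{proof}

Particles of a thin plan may well collide with each other. Thinness only keeps them away from almost every particle at rest. This turns out to be enough for our main result.

\begin{theorem}\label{thm:main}
Suppose that $m\geq2$, $d\geq1$, and $\mu_1,\dots,\mu_m\in\mathcal{P}(\R^d)$ are absolutely continuous.

\noindent1. If $m\leq d$, then the plans that are both collision-free and thin are residual in $\Pi(\mu_1,\dots,\mu_m)$. In particular, if $d\geq2$, every plan in $\Pi(\mu_1,\mu_2)$ is a weak limit of plans induced by injective no-collision maps from $\mu_1$ to $\mu_2$.

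\noindent2. If $m>d$, then collision-free plans are nowhere dense in $\Pi(\mu_1,\dots,\mu_m)$. This remains true if injectivity is required only for those $\lambda\in H$ whose entries are all positive.
\end{theorem}

When the given plan comes from a map, we can control the target of each particle.

\begin{theorem}\label{thm:uniform}
Suppose that $d\geq2$, $\mu,\nu\in\mathcal{P}(\R^d)$ are absolutely continuous, and $T_0$ is a Borel map with $T_0\sharp\mu=\nu$. For every $\epsilon>0$, there are a Borel set $\Omega$ with $\mu(\Omega)=1$ and a Borel map $T:\Omega\to\R^d$ such that
\begin{equation*}
T\sharp\mu=\nu,\qquad\sup_{x\in\Omega}|T(x)-T_0(x)|\leq\epsilon,
\end{equation*}
and $(1-\lambda)\mathrm{Id}+\lambda T$ is injective on $\Omega$ for every $\lambda\in\R$.
\end{theorem}

Both theorems are proved in the Appendix.

\section{Further properties of collision-free transportation plans}\label{sec:further}

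We first record two consequences of the main theorems, and then two limitations.

\begin{proposition}[Costs]\label{prp:cost}
Suppose that $d\geq2$, and $\mu,\nu\in\mathcal{P}(\R^d)$ are absolutely continuous. Let $c$ be continuous with $|c(x,y)|\leq h_1(x)+h_2(y)$, where $h_1\in L^1(\mu)$ and $h_2\in L^1(\nu)$. Then \eqref{eq:cost} holds.
\end{proposition}
\begin{proof}
The bound makes $c$ uniformly integrable over $\Pi(\mu,\nu)$. Hence, $\pi\mapsto\int c\,d\pi$ is continuous, and Theorem \ref{thm:main} applies. \qed
\end{proof}

\begin{proposition}[Free flows]\label{prp:free}
Suppose that $d\geq2$, $\mu\in\mathcal{P}(\R^d)$ is absolutely continuous, and $v_0:\R^d\to\R^d$ is Borel. For every $\epsilon>0$, there are a Borel set $\Omega$ with $\mu(\Omega)=1$ and a Borel field $v$ such that $|v-v_0|\leq\epsilon$ on $\Omega$, and $x\mapsto x+tv(x)$ is injective on $\Omega$ for every $t\in\R$.
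\end{proposition}
\begin{proof}
Choose a countably-valued Borel field $v_1$ with $|v_1-v_0|\leq\epsilon/2$. Then $T_0=\mathrm{Id}+v_1$ sends $\mu$ to an absolutely continuous measure. Apply Theorem \ref{thm:uniform} with $\epsilon/2$, and put $v=T-\mathrm{Id}$. \qed
\end{proof}

Thus, a pressureless gas with an absolutely continuous initial distribution can be made collisionless for all times by a uniformly small change of its velocity. In contrast with \cite{BD}, the initial distribution is not changed.

The next statement shows that Theorem \ref{thm:main} has no counterpart for piecewise smooth maps. The proof uses the change of variables that is familiar from displacement convexity \cite{mccann}.

\begin{proposition}[Roughness]\label{prp:rough}
Suppose that $d\geq2$, $\mu,\nu\in\mathcal{P}(\R^d)$ are absolutely continuous, and the density $\varphi$ of $\mu$ is bounded. Then the plans induced by no-collision maps that are approximately differentiable $\mu$-a.e. are nowhere dense in $\Pi(\mu,\nu)$.
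\end{proposition}
\begin{proof}
Let $\alpha=1/(2d)$. For $\rho\in\mathcal{P}(\R^d)$, let $E(\rho)=\int\rho^{1+\alpha}dx$ if $\rho$ is absolutely continuous, and $E(\rho)=\infty$ otherwise. This functional is weakly lower semicontinuous. By Fatou's lemma, so is
\begin{equation*}
\mathcal{E}(\pi)=\int_0^1E\big(b_{(1-\lambda,\lambda)}\sharp\pi\big)\,d\lambda.
\end{equation*}
Let $T$ be a map as in the statement, and put $P_x(\lambda)=\det((1-\lambda)I+\lambda\nabla T(x))$. Since $P_x(0)=1$, this polynomial is a product of at most $d$ factors $1-\lambda/\zeta$ with $\zeta\in\mathbb{C}$. On $[0,1]$, the modulus of such a factor is at least $1/2$ if $|\zeta|\geq2$, and at least $|\lambda-\mathrm{Re}\,\zeta|/2$ otherwise. In both cases, $\int_0^1|1-\lambda/\zeta|^{-1/2}d\lambda\leq4$. H\"older's inequality gives $\int_0^1|P_x|^{-\alpha}d\lambda\leq4$.

For a.e. $\lambda\in(0,1)$, we have $P_x(\lambda)\neq0$ for $\mu$-a.e. $x$. As $(1-\lambda)\mathrm{Id}+\lambda T$ is injective, the area formula \cite[Section 5.5]{AGS} shows that the push-forward of $\mu$ has the density $\varphi(x)/|P_x(\lambda)|$ at the image of $x$. Therefore,
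\begin{equation*}
\mathcal{E}\big((\mathrm{Id},T)\sharp\mu\big)=\int\varphi(x)^{1+\alpha}\int_0^1|P_x(\lambda)|^{-\alpha}d\lambda\,dx\leq4\|\varphi\|_\infty^\alpha.
\end{equation*}
This bound passes to the closure of the set of such plans. On the other hand, $\mathcal{E}=\infty$ on thin plans, which are dense by Theorem \ref{thm:thin}. \qed
\end{proof}

\begin{proposition}[Singular targets]\label{prp:singular}
Let $\mu$ be the uniform measure on $[0,1]^d$, and let $\nu=\frac12(\delta_0+\delta_{e_1})$. Then the plans induced by no-collision maps are not dense in $\Pi(\mu,\nu)$.
\end{proposition}
\begin{proof}
Let $T$ be a no-collision map. If $T(x)=e_1$ and $T(x+se_1)=0$ with $s>0$, these two particles meet at time $s/(1+s)$. Hence, on almost every segment of the cube parallel to $e_1$, the points sent to $e_1$ form a final subinterval, up to a null set. If its length is $\theta$, the integral of $x\cdot e_1$ over it is at least $\theta/2$. Consequently, $\int x\cdot T(x)\,d\mu\geq1/4$. The plan that sends $\{x\cdot e_1<1/2\}$ to $e_1$ gives the value $1/8$. \qed
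\end{proof}

\section{Finite swarms}\label{sec:swarms}

A \textit{swarm} is a list of pairs $(x_i,y_i)\in\R^d\times\R^d$, $1\leq i\leq n$. Its \textit{clearance} is
\begin{equation*}
\min_{i\neq k}\min_{\lambda\in[0,1]}|(1-\lambda)(x_i-x_k)+\lambda(y_i-y_k)|.
\end{equation*}
This is the largest diameter of open balls that can perform the flight without overlapping. Unlike in the previous sections, we allow a small change of the marginals here: both the sources and the targets may be moved.

For $u,v\in\R^2$, write $u\wedge v=u_1v_2-u_2v_1$. Let $\Lambda\subset\R^2\times\R^2$ be the lattice of pairs
\begin{equation*}
u=(k_1+k_2\sqrt3,~k_3+k_4\sqrt3),\quad v=(-k_3+k_4\sqrt3,~k_1-k_2\sqrt3),\quad k\in\mathbb{Z}^4.
\end{equation*}

\begin{lemma}\label{lma:lattice}
Let $h>0$. Every axis-parallel half-open cube of side $h$ in $\R^4$ contains a point of $\frac h3\Lambda$, which can be found by four roundings. Any swarm of distinct points of $\frac h3\Lambda\cap[0,1]^4$ has clearance at least $h^2/27$.
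\end{lemma}
\begin{proof}
For the first claim, assume by scaling that $h=3$, and let $(u,v)$ be the center of the cube. Take for $k_1,\dots,k_4$ the integers nearest to
\begin{equation*}
\frac{u_1+v_2}{2},\quad\frac{u_1-v_2}{2\sqrt3},\quad\frac{u_2-v_1}{2},\quad\frac{u_2+v_1}{2\sqrt3}.
\end{equation*}
The error in each coordinate is at most $(1+\sqrt3)/2<3/2$.

On $\Lambda$, we have $u\wedge v=k_1^2+k_3^2-3(k_2^2+k_4^2)$. If this integer vanishes, then $3$ divides $k_1$ and $k_3$, and then also $k_2$ and $k_4$. By descent, $k=0$. Therefore, the difference $(u,v)$ of two distinct points of $\frac h3\Lambda\cap[0,1]^4$ satisfies $|u\wedge v|\geq h^2/9$ and $|v-u|\leq3$. The second claim follows from the identity
\begin{equation*}
\big((1-\lambda)u+\lambda v\big)\wedge(v-u)=u\wedge v.
\end{equation*}
\qed
\end{proof}

In what follows, $1/\epsilon$ is a positive integer, and an \textit{$\epsilon$-cube} is a half-open cube of the grid with mesh $\epsilon$. We count arithmetic operations, comparisons, and roundings at unit cost, with $d$ fixed.

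\begin{theorem}\label{thm:round}
Suppose that $d\geq2$, and that a swarm of $n$ pairs in $[0,1)^{2d}$ has at most $N$ pairs in each $\epsilon$-cube, where $N\geq1$. If $d$ is odd, assume also that $N\geq\epsilon^{-d/(d-1)}$. Then one can move each pair within its $\epsilon$-cube so that the clearance becomes at least
\begin{equation*}
\frac{\epsilon^2}{432\,N^{1/d}}.
\end{equation*}
Given $\epsilon$ and $N^{1/(2d)}$, this takes $O(n\log n)$ operations.
\end{theorem}
\begin{proof}
Put $q=2\lceil N^{1/(2d)}\rceil\leq4N^{1/(2d)}$ and $h=\epsilon/q$. Then $h^2/27\geq\epsilon^2N^{-1/d}/432$. We construct a set of \textit{slots} in $[0,1)^{2d}$ that has the required clearance and has at least $N$ elements in each $\epsilon$-cube.

Suppose that $d$ is even. Split $\R^d$ into $d/2$ coordinate planes, so that $\R^d\times\R^d$ is a product of $d/2$ copies of $\R^2\times\R^2$. By Lemma \ref{lma:lattice}, we can select a point of $(\frac h3\Lambda)^{d/2}$ in each $h$-cube of $[0,1)^{2d}$. These points are the slots. Each $\epsilon$-cube contains $q^{2d}\geq N$ of them. Two slots differ in at least one of the planes, and their projections to that plane stay at distance at least $h^2/27$.

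Suppose that $d$ is odd. In the first $d-1$ coordinates of $x$ and $y$, we select points as above and call them horizontal slots. Each horizontal $\epsilon$-cube contains $q^{2(d-1)}$ of them. We label these cyclically by the $2/\epsilon-1$ integers $a$ with $|a|<1/\epsilon$. Since $\epsilon N^{(d-1)/d}\geq1$, each label is used at least
\begin{equation*}
\big\lfloor\epsilon q^{2(d-1)}/2\big\rfloor\geq\big\lfloor8\epsilon N^{(d-1)/d}\big\rfloor\geq\epsilon N^{(d-1)/d}
\end{equation*}
times in each horizontal $\epsilon$-cube. Let $J=\lceil N^{1/d}/\epsilon\rceil$. Over a horizontal slot with label $a$, we declare to be slots all points of $[0,1)^{2d}$ whose last coordinates satisfy
\begin{equation*}
x\cdot e_d\in\frac{\epsilon}{J}\mathbb{Z},\qquad y\cdot e_d=x\cdot e_d+a\epsilon.
\end{equation*}
Each $\epsilon$-cube of $[0,1)^{2d}$ is compatible with exactly one label, and so it contains at least $\epsilon N^{(d-1)/d}J\geq N$ slots. Slots over different horizontal slots stay at distance at least $h^2/27$. Slots over the same horizontal slot have equal velocities, and they stay at distance at least $\epsilon/J\geq\epsilon^2N^{-1/d}/2$.

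In both cases, we sort the pairs by their $\epsilon$-cubes and send the $l$-th pair of a cube to the $l$-th slot of that cube. The slot is computed from $l$ by a bounded number of integer divisions and roundings. \qed
\end{proof}

\begin{corollary}\label{cor:sharp}
Suppose that $d\geq2$, and that the sources of a swarm in $[0,1)^{2d}$ are at mutual distances at least $s$. Assume that $\epsilon\geq s$ if $d$ is even, and $\epsilon\geq s^{1-1/d}$ if $d$ is odd. Then one can change every coordinate of every source and target by at most $\epsilon$ so that the clearance becomes at least $c_d\,\epsilon s$, where $c_d>0$ depends only on $d$.

Conversely, if $1/s\geq2$ is an integer, there is such a swarm for which no change of this size gives a clearance larger than $4\sqrt d\,\epsilon s$.
\end{corollary}
\begin{proof}
In both cases $\epsilon\geq s$. By comparing volumes, an $\epsilon$-cube of $\R^d$ contains at most $N=(C_d\,\epsilon/s)^d$ sources, where $C_d\geq1$. If $\epsilon\geq s^{1-1/d}$, then $N\geq\epsilon^{-d/(d-1)}$. Hence, Theorem \ref{thm:round} gives the first claim.

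For the second, let $x_i$ be the centers of the $s^{-d}$ cubes of the grid with mesh $s$, and let $y_i=(1,\dots,1)-x_i$. After the change, at time $1/2$ all agents lie in a cube of side $2\epsilon$. Divide it into $(1/s-1)^d$ equal cubes. One of them contains two agents, and its diameter is at most $4\sqrt d\,\epsilon s$. \qed
\end{proof}

We say that $\pi\in\mathcal{P}([0,1)^{2d})$ is \textit{attainable with clearances} $\{\delta_n\}$ if there are swarms of $n$ pairs whose empirical measures converge weakly to $\pi$ and whose clearances are at least $\delta_n$ for all large $n$.

\begin{corollary}\label{cor:limit}
Suppose that $d\geq2$.

\noindent1. All $\pi\in\mathcal{P}([0,1)^{2d})$ are attainable with clearances $\{\delta_n\}$ if and only if $n\delta_n^d\to0$.

\noindent2. If $\pi\in\mathcal{P}([0,1)^{2d})$ has a density bounded by $D$, then it is attainable with $\delta_n=(2Dn)^{-1/d}/432$.
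\end{corollary}
\begin{proof}
Fix $\epsilon$, and place $\lfloor n\pi(c)\rfloor$ or $\lceil n\pi(c)\rceil$ pairs in each $\epsilon$-cube $c$, with $n$ pairs in total. For large $n$, Theorem \ref{thm:round} applies with $N=n$. It gives the clearance $\epsilon^2n^{-1/d}/432$, which eventually exceeds $\delta_n$ if $n\delta_n^d\to0$. Under the assumption of item 2, the theorem applies for large $n$ with $N=2Dn\epsilon^{2d}$, and the resulting clearance $(2Dn)^{-1/d}/432$ does not depend on $\epsilon$. In both cases, we conclude by letting $\epsilon\to0$ sufficiently slowly.

If $n\delta_n^d$ is bounded below along a subsequence, then a volume comparison shows that the limiting distribution of the agents at time $1/2$ has no atoms. This excludes the plans concentrated on $\{x+y=(1,\dots,1)\}$. \qed
\end{proof}

For instance, item 2 applies to the independent coupling of two uniform measures on the cube. We do not know whether the order $\epsilon s$ can be reached in odd dimensions in the range $s\leq\epsilon\ll s^{1-1/d}$.

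\section*{Appendix}

Throughout the Appendix, $\mu_1,\dots,\mu_m\in\mathcal{P}(\R^d)$ are absolutely continuous, and $\Pi=\Pi(\mu_1,\dots,\mu_m)$. For $L\subset H$, we say that two sets $A',B'\subset\R^{md}$ are \textit{$L$-apart} if
\begin{equation*}
b_\lambda(x)\neq b_\lambda(x'),\quad\forall\lambda\in L,~x\in A',~x'\in B'.
\end{equation*}
For distinct cells $A,B$ of the same level, we denote by $\mathcal{S}(A,B,L)$ the set of $\pi\in\Pi$ for which there are $L$-apart Borel sets $A'\subset A$, $B'\subset B$ with $\pi(A\setminus A')=\pi(B\setminus B')=0$.

\begin{lemma}\label{lma:Gdelta}
If $L$ is compact, then $\mathcal{S}(A,B,L)$ is a $G_\delta$ subset of $\Pi$.
\end{lemma}
\begin{proof}
Let $\mathcal{U}_k$ be the set of $\pi$ for which there are $L$-apart open sets $O,O'$ with
\begin{equation*}
\pi(\overline A\setminus O)+\pi(\overline B\setminus O')<2^{-k}.
\end{equation*}
The mass of a closed set is upper semicontinuous in $\pi$, so $\mathcal{U}_k$ is open.

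Suppose that $\pi\in\mathcal{S}(A,B,L)$. Choose compact subsets of $A'$ and $B'$ that together miss less than $2^{-k}$ of the mass of $A\cup B$. Since $L$ is compact, these two subsets have $L$-apart open neighborhoods. By (C1), $\pi\in\mathcal{U}_k$.

Conversely, suppose that $\pi\in\bigcap_k\mathcal{U}_k$, with corresponding sets $O_k,O'_k$. Then $A\cap\liminf_kO_k$ and $B\cap\liminf_kO_k'$ are $L$-apart. They have full measure in $A$ and $B$ by the Borel--Cantelli lemma. \qed
\end{proof}

Let $\mathcal{W}$ be the countable set of $w\in(\Q^d)^m$ with $w_1=0$, and put
\begin{equation*}
\Delta=\{(z+w_1,\dots,z+w_m):z\in\R^d,~w\in\mathcal{W}\}.
\end{equation*}

\begin{lemma}\label{lma:translations}
Any $m$ finite absolutely continuous measures on $\R^d$ of equal mass are the marginals of a measure concentrated on $\Delta$.
\end{lemma}
\begin{proof}
Let $\varphi^0_1,\dots,\varphi^0_m$ be finite nonnegative Borel versions of the densities, and enumerate $\mathcal{W}=\{w^1,w^2,\dots\}$. Define recursively
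\begin{equation*}
\psi_k(z)=\min_j\varphi_j^{k-1}(z+w_j^k),\qquad\varphi_j^k=\varphi_j^{k-1}-\psi_k(\cdot-w_j^k)\geq0.
\end{equation*}
The decreasing limits $\varphi_j^\infty$ have equal integrals, and
\begin{equation}\label{eq:min}
\min_j\varphi_j^\infty(z+w_j)=0,\quad\forall z\in\R^d,~w\in\mathcal{W}.
\end{equation}
Suppose that the common integral is positive. By the Lebesgue density theorem, there are balls of a common radius, with centers $a_j$, in which the sets $E_j=\{\varphi_j^\infty>0\}$ have relative measure greater than $1-1/m$. If $w\in\mathcal{W}$ is such that each $w_j$ is close to $a_j-a_1$, then the sets $E_j-w_j$ have a common point. This contradicts \eqref{eq:min}.

Hence, $\varphi_j^\infty=0$ a.e. The required measure is the sum over $k$ of the push-forwards of $\psi_k\,dz$ by $z\mapsto(z+w^k_1,\dots,z+w^k_m)$. \qed
\end{proof}

\begin{lemma}\label{lma:separate}
Suppose that $m\leq d$, $\pi\in\Pi$, and $A,B$ are distinct cells of the same level $r_0$. For every $r\geq r_0$, there is $\pi_r\in\mathcal{S}(A,B,H_*)$ such that $\pi_r|_c$ and $\pi|_c$ have the same marginals for every cell $c$ of level $r$.
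\end{lemma}
\begin{proof}
We change $\pi$ only on the cells $c$ of level $r$ that have positive mass and lie in $A\cup B$.

If $c\subset B$, we replace $\pi|_c$ by a measure with the same marginals that is concentrated on $\Delta$. It exists by Lemma \ref{lma:translations}.

Suppose that $c\subset A$. For each $w\in\mathcal{W}$, the translation $x\mapsto x-w$ induces a homeomorphism from the set of plans with the marginals of $\pi|_c$ onto the set of plans with the translated marginals. By Theorem \ref{thm:thin} and Baire's theorem, there is a plan with the marginals of $\pi|_c$ whose translates by $-w$ are thin for all $w\in\mathcal{W}$ simultaneously. We replace $\pi|_c$ by this plan.

Let $\pi_r$ be the resulting measure. By (C2), it has the required marginals on every cell of level $r$. There are only countably many cells and translations. Therefore, there are a Borel set $A'\subset A$ with $\pi_r(A\setminus A')=0$ and a Borel null set $Z\subset\R^d$ such that
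\begin{equation}\label{eq:Z}
b_\lambda(x-w)\in Z,\quad\forall x\in A',~w\in\mathcal{W},~\lambda\in H_*.
\end{equation}
Put $B'=\{x'\in B\cap\Delta:x'_1\notin Z\}$. Since $\mu_1(Z)=0$, we have $\pi_r(B\setminus B')=0$.

Take $x\in A'$, $x'\in B'$, and $\lambda\in H_*$. There is $w\in\mathcal{W}$ such that $x'_j=x'_1+w_j$ for all $j$, and thus $b_\lambda(x')=x'_1+b_\lambda(w)$. If $b_\lambda(x)=b_\lambda(x')$, then $x_1'=b_\lambda(x-w)\in Z$ by \eqref{eq:Z}, contrary to the definition of $B'$. Hence, $A'$ and $B'$ are $H_*$-apart. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
1. Let $A,B$ be distinct cells of the same level $r_0$. By Lemmas \ref{lma:Gdelta} and \ref{lma:separate} and (C3), each $\mathcal{S}(A,B,L_k)$ is a dense $G_\delta$ set.

We show that the $G_\delta$ set $\mathcal{S}(A,B,V)$ is dense as well. Fix $\pi\in\Pi$ and $r\geq r_0$. For each $j$ and each dyadic cube $Q\subset\R^d$ of side $2^{-r}$, the masses $\pi(c)$ of the cells of level $r$ with $j$-th factor $Q$ add up to $\mu_j(Q)$. Since $\mu_j$ has no atoms, there are disjoint Borel sets $E_{j,c}\subset Q$, indexed by these cells, with $\mu_j(E_{j,c})=\pi(c)$. The plan
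\begin{equation*}
\pi_r=\sum_{c:\,\pi(c)>0}\pi(c)^{1-m}\,\mu_1|_{E_{1,c}}\otimes\cdots\otimes\mu_m|_{E_{m,c}}
\end{equation*}
belongs to $\Pi$ and gives each cell of level $r$ the same mass as $\pi$. For each $j$, the sets $E_{j,c}$ are pairwise disjoint. Hence, $\pi_r\in\mathcal{S}(A,B,V)$, and $\pi_r\to\pi$ by (C3).

By Baire's theorem and Theorem \ref{thm:thin}, the thin plans that belong to $\mathcal{S}(A,B,L)$ for all such pairs $A,B$ and all $L\in\{V,L_1,L_2,\dots\}$ form a residual set. Let $\pi$ be one of them. Remove from $\R^{md}$ the countably many $\pi$-null sets $A\setminus A'$ and $B\setminus B'$ that correspond to the triples $(A,B,L)$, and call the remaining set $G$.

Two distinct points $x,x'\in G$ lie in distinct cells $A,B$ of some common level. Every $\lambda\in H$ belongs to one of the sets $V,L_1,L_2,\dots$. Therefore, $b_\lambda(x)\neq b_\lambda(x')$, and $\pi$ is collision-free.

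\smallskip
\noindent2. Let $\mathcal{K}$ be the set of $u\in\R^{md}$ such that the origin is an interior point of the convex hull of $u_1,\dots,u_m$. This is an open cone, and it is nonempty because $m>d$. If $x-x'\in\mathcal{K}$, then $x\neq x'$, and $b_\lambda(x)=b_\lambda(x')$ for some $\lambda\in H$ with positive entries. It suffices, therefore, to prove that
\begin{equation*}
\mathcal{O}=\big\{\pi\in\Pi:(\pi\otimes\pi)(\{(x,x'):x-x'\in\mathcal{K}\})>0\big\}
\end{equation*}
is open and dense. It is open by the lower semicontinuity of the mass of an open set.

Let $\pi_0=\mu_1\otimes\cdots\otimes\mu_m$, and let $\varphi_j$ be the density of $\mu_j$. Under $\pi_0\otimes\pi_0$, the differences $x_j-x_j'$ are independent and have the densities
\begin{equation*}
u\mapsto\int\varphi_j(z+u)\varphi_j(z)\,dz.
\end{equation*}
These densities are positive near the origin. Indeed, replacing $\varphi_j$ by $\min\{\varphi_j,1\}$ gives a continuous lower bound that is positive at $u=0$. Since the cone $\mathcal{K}$ meets every neighborhood of the origin in a nonempty open set, $\pi_0\in\mathcal{O}$. Consequently, $(1-\epsilon)\pi+\epsilon\pi_0\in\mathcal{O}$ for all $\pi\in\Pi$ and $\epsilon\in(0,1)$, and $\mathcal{O}$ is dense. \qed
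\end{proof}

\begin{proof}[Theorem \ref{thm:uniform}]
Here $m=2$ and $\Pi=\Pi(\mu,\nu)$. Fix $r_1$ with $\sqrt d\,2^{-r_1}\leq\epsilon$. For a cell $c=Q\times Q'$ of level $r_1$, let $F_c=Q\cap T_0^{-1}(Q')$. For a fixed $Q'$, the numbers $\mu(F_c)$ add up to $\nu(Q')$. Since $\nu$ has no atoms, there are disjoint Borel sets $E_c\subset Q'$ with $\nu(E_c)=\mu(F_c)$. Both families $\{F_c\}$ and $\{E_c\}$ consist of pairwise disjoint sets. We discard the cells with $\mu(F_c)=0$ and consider the compact metrizable space
\begin{equation*}
\mathcal{X}=\prod_c\Pi(\mu|_{F_c},\nu|_{E_c}).
\end{equation*}
The map $\Sigma:\mathcal{X}\to\Pi$ that sends $(\pi^c)_c$ to $\sum_c\pi^c$ is continuous by dominated convergence. Note that $\pi^c$ is the restriction of the sum to $c$.

Let $A,B$ be distinct cells of the same level $r_0$. By Lemma \ref{lma:Gdelta}, the set $\Sigma^{-1}(\mathcal{S}(A,B,L_k))$ is a $G_\delta$ subset of $\mathcal{X}$. It is also dense. Indeed, given $(\pi^c)_c\in\mathcal{X}$, apply Lemma \ref{lma:separate} to its sum with $r\geq\max\{r_0,r_1\}$. The lemma preserves the marginals on every cell of level $r$, and hence on every cell of level $r_1$. Thus, $(\pi_r|_c)_c\in\mathcal{X}$, and $\pi_r|_c\to\pi^c$ for each $c$ by (C3).

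Furthermore, by Theorem \ref{thm:main}, for each $c$ the elements of $\mathcal{X}$ whose $c$-th component is collision-free form a residual set. By Baire's theorem, there is $(\pi^c)_c\in\mathcal{X}$ such that every $\pi^c$ is collision-free and $\pi=\sum_c\pi^c$ belongs to all the sets $\mathcal{S}(A,B,L_k)$.

As in the proof of Theorem \ref{thm:main}, the second property gives a set of full $\pi$-measure on which $b_\lambda$ is injective for all $\lambda\in H_*$. By the first property, each $\pi^c$ is concentrated on a Borel subset of $F_c\times E_c$ on which both coordinate projections are injective. Because the families $\{F_c\}$ and $\{E_c\}$ are disjoint, the projections remain injective on the union of these subsets. Hence, $\pi$ is concentrated on a $\sigma$-compact set $G\subset\bigcup_cF_c\times E_c$ on which $b_\lambda$ is injective for every $\lambda\in H$.

The set $G$ is the graph of a Borel map $T$ on a $\sigma$-compact set $\Omega$ with $\mu(\Omega)=1$. This map satisfies $T\sharp\mu=\nu$, and $(1-\lambda)\mathrm{Id}+\lambda T$ is injective on $\Omega$ for all $\lambda\in\R$. Finally, if $x\in\Omega\cap F_c$ with $c=Q\times Q'$, then both $T(x)$ and $T_0(x)$ lie in $Q'$. Therefore, $|T(x)-T_0(x)|\leq\epsilon$. \qed
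\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser, Basel (2008)

\bibitem{AKP} Ambrosio, L., Kirchheim, B., Pratelli, A.: Existence of optimal transport maps for crystalline norms. Duke Math. J. \textbf{125}, 207--241 (2004)

\bibitem{golden} Belfiore, J.-C., Rekaya, G., Viterbo, E.: The golden code: a $2\times2$ full-rate space-time code with nonvanishing determinants. IEEE Trans. Inform. Theory \textbf{51}, 1432--1436 (2005)

\bibitem{BSW} Benjamini, I., Shamov, A., Weiss, B.: Non-colliding billiards in the plane. arXiv:2605.23575 (2026)

\bibitem{BD} Bianchini, S., Daneri, S.: On the sticky particle solutions to the multi-dimensional pressureless Euler equations. arXiv:2004.06557 (2020)

\bibitem{davies} Davies, R.O.: On accessibility of plane sets and differentiation of functions of two real variables. Proc. Cambridge Philos. Soc. \textbf{48}, 215--232 (1952)

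\bibitem{falconer} Falconer, K.J.: Sets with prescribed projections and Nikodym sets. Proc. London Math. Soc. \textbf{53}, 48--64 (1986)

\bibitem{bspot} Genest, B., Bonneel, N., Nivoliers, V., Coeurjolly, D.: BSP-OT: sparse transport plans between discrete measures in loglinear time. ACM Trans. Graph. \textbf{44} (2025)

\bibitem{HCD} Hertrich, J., Chambolle, A., Delon, J.: On the relation between rectified flows and optimal transport. In: Advances in Neural Information Processing Systems (2025). arXiv:2505.19712

\bibitem{IL} Ismailescu, D., Laskawiec, P.: Dense packings with nonparallel cylinders. arXiv:1809.10721 (2018)

\bibitem{keich} Keich, U.: On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$. Bull. London Math. Soc. \textbf{31}, 213--221 (1999)

\bibitem{korner} K\"orner, T.W.: Besicovitch via Baire. Studia Math. \textbf{158}, 65--78 (2003)

\bibitem{kuperberg} Kuperberg, K.: A nonparallel cylinder packing with positive density. Mathematika \textbf{37}, 324--331 (1990)

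\bibitem{larman} Larman, D.G.: A compact set of disjoint line segments in $E^3$ whose end set has positive measure. Mathematika \textbf{18}, 112--125 (1971)

\bibitem{lin} Lin, J., Li, M., Hu, J., He, K., Meng, C.: Beyond straightness: non-crossing flow matching via quantile AlignTree coupling. arXiv:2609.03443 (2026)

\bibitem{liu} Liu, X., Gong, C., Liu, Q.: Flow straight and fast: learning to generate and transfer data with rectified flow. In: International Conference on Learning Representations (2023)

\bibitem{mccann} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128}, 153--179 (1997)

\bibitem{NN} Negrini, E., Nurbekyan, L.: Applications of no-collision transportation maps in manifold learning. SIAM J. Math. Data Sci. \textbf{6} (2024)

\bibitem{NIO} Nurbekyan, L., Iannantuono, A., Oberman, A.M.: No-collision transportation maps. J. Sci. Comput. \textbf{82}, 45 (2020). arXiv:1912.02317

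\bibitem{pratelli} Pratelli, A.: On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{43}, 1--13 (2007)

\bibitem{sawyer} Sawyer, E.: Families of plane curves having translates in a set of measure zero. Mathematika \textbf{34}, 69--76 (1987)

\bibitem{capt} Turpin, M., Michael, N., Kumar, V.: CAPT: concurrent assignment and planning of trajectories for multiple robots. Int. J. Robot. Res. \textbf{33}, 98--112 (2014)

\bibitem{villani} Villani, C.: Topics in Optimal Transportation. American Mathematical Society, Providence (2003)

\end{thebibliography}

\end{document}
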